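\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\usepackage[total={6.4in,8.6in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\calA}{\mathcal A}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calN}{\mathcal N}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\calV}{\mathcal V}
\newcommand{\calW}{\mathcal W}
\newcommand{\MMD}{\mathrm{MMD}_k}
\newcommand{\Reg}{\mathrm{Regret}}

\title{\bf A Short Proof of the Regret Bound for\\ Singularity-aware Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch reinforcement learning is hardest when a good policy visits state-action pairs that the data never reach. Chen, Qi and Wan introduced the pessimistic algorithm STEEL for this singular setting and bounded its regret. Their proof shows that kernel ridge regression converges in the norm of the reproducing kernel Hilbert space, uniformly over all Bellman residuals. We give a short, self-contained proof that does without this step. We attach a ridge-regularized importance weight to the singular part and insert it into the normal equation of the regression. This gives an exact four-term formula for the evaluation error, and a Hoeffding bound over one finite net finishes the proof. The rates, logarithmic factors, confidence level and dependent-data setting are unchanged. The formula also supplies explicit Lagrange multipliers, so the bound holds for the dual form of STEEL without the convexity previously assumed.
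\end{abstract}

\section{Introduction}

This paper is about batch reinforcement learning (RL), in which a policy must be chosen from a fixed set of recorded trajectories. A standard way to bound the regret is to reweight the data by the density ratio of the optimal policy \citep{jiang2020}. That ratio may not exist. For example, a deterministic policy on a continuous action space is singular to any behavior policy whose actions have a density.

\citet{cqw2023}, henceforth CQW, designed STEEL for this situation. The algorithm is pessimistic over the $Q$-functions that pass two tests. The first bounds weighted averages of the temporal difference error by $\varepsilon_1$. The second bounds the norm of a kernel ridge regression of that error by $\varepsilon_2$. Their main result, Theorem 2, states that with high probability
\[
\Reg(\widehat\pi)\lesssim \varepsilon_1+p\,\MMD(\mu,\lambda)\,\varepsilon_2 .
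\]
Here $\mu$ is the data distribution, $p\lambda$ is the part of the optimal policy's visitation measure that is singular to $\mu$, and $\MMD$ is the maximum mean discrepancy. The hard step of their proof is the uniform convergence of the regression in the reproducing kernel Hilbert space (RKHS) norm. It goes through a bias-variance decomposition and chaining for an auxiliary class of vector-valued functions.

Our observation is that the regret depends on the Bellman residual through just one linear functional, so the residual never has to be estimated. We represent that functional, up to a ridge term, by one nonrandom weight $h$. Testing the normal equation of the regression against $h$ then expresses the evaluation error through quantities that the two tests control directly (Lemma~\ref{lm:identity}). The only probabilistic input is a deviation bound for bounded products, which we prove from first principles.

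The resulting inequality holds for every candidate $Q$-function, feasible or not. It therefore covers the Lagrangian dual of STEEL at the same time, whereas CQW treat the dual separately, by strong duality for a convex function class. In this way one argument gives all three of their theorems. We use none of their lemmas, and we drop both their convexity assumption and their entropy condition on the auxiliary class.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:example} shows the idea in a bandit. Section~\ref{sec:learning} gives the error formula and recalls STEEL. The theorems are stated in Section~\ref{sec:theory}, followed by closing comments in Section~\ref{sec:conclusion}. Appendices~\ref{app:related} and~\ref{app:details} discuss earlier work and compare hypotheses. Appendices~\ref{app:regret} and~\ref{app:lemmas} contain the complete proof.

\section{Preliminaries and Notations}\label{sec:prelim}

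We work with a Markov decision process that has states in $\calS\subseteq\mathbb R^{d_S}$, actions in $\calA=\prod_{i=1}^{d_A}\calA_i\subseteq\mathbb R^{d_A}$, and discount factor $\gamma\in[0,1)$. Write $Z_t=(S_t,A_t)$, and call $X_t=(Z_t,S_{t+1})$ a transition. A generic transition is $X=(Z,S')$, with reward $R$.

\begin{assumption}\label{ass:mdp}
Given the past, the law of $S_{t+1}$ depends only on $Z_t$, in the same way for all $t$. The reward $R_t$ is a fixed measurable function of $X_t$, bounded in absolute value by $R_{\max}$.
\end{assumption}

For a stationary policy $\pi$, let $Q^\pi(z)=\EE^\pi[\sum_{t\ge0}\gamma^tR_t\mid Z_0=z]$. Given a known initial law $\nu$, put
\[
J(\pi,Q)=(1-\gamma)\,\EE_{S_0\sim\nu}[Q(S_0,\pi(S_0))],\qquad \calV(\pi)=J(\pi,Q^\pi).
\]
Let $\pi^*$ maximize $\calV$ over a policy class $\Pi$, and set $\Reg(\pi)=\calV(\pi^*)-\calV(\pi)$. The discounted visitation measure of $\pi^*$ is $\mu^*=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Pr}^{\pi^*}(Z_t\in\cdot\,)$, with $S_0\sim\nu$. The temporal difference error and the Bellman residual of $Q$ are
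\[
Y_{\pi,Q}=R+\gamma Q(S',\pi(S'))-Q(Z),\qquad \calT^\pi Q(z)=\EE[Y_{\pi,Q}\mid Z=z].
\]
The Bellman equation reads $\calT^\pi Q^\pi=0$.

\begin{assumption}\label{ass:data}
The data are $N$ i.i.d.\ trajectories of $T$ transitions each, generated by a stationary behavior policy under which the process $(Z_t)_{t\ge 0}$ is stationary.
\end{assumption}

Let $n=NT\ge2$. All observed transitions have the same law $P$, and we write $\mu$ for the corresponding law of $Z$. The symbol $P[\,\cdot\,]$ denotes the integral against $P$, with any data-dependent function held fixed. The symbol $P_n[\,\cdot\,]$ denotes the average over the $n$ observed transitions.

\begin{assumption}\label{ass:kernel}
The kernel $k$ on $\calS\times\calA$ is measurable and positive definite, and $k(z,z)\le\kappa^2$ for all $z$.
\end{assumption}

\textit{Additional notations}: The RKHS of $k$ is $\calH$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Thus $f(z)=\langle f,k(z,\cdot)\rangle$ and $\|f\|_\infty\le\kappa\|f\|$. The bounded positive semidefinite operator $\Sigma$ on $\calH$ is defined by $\langle\Sigma f,g\rangle=P[fg]$. Means of $\calH$-valued variables are defined by the Riesz representation theorem. For finite signed measures,
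\[
\MMD(\lambda,\lambda')=\sup_{\|f\|\le1}\Big|\int f\,d\lambda-\int f\,d\lambda'\Big|.
\]
Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d_A$ and on the constants in the assumptions and tuning rules. They do not depend on $N$, $T$ or the covering exponents introduced below.

\section{An Illustrative Example: A Linear Bandit under Singularity}\label{sec:example}

Let $\gamma=0$, $\calA=[-1,1]$ and $R=A$, with i.i.d.\ states that play no role. The recorded actions are uniform on $[-\sigma,\sigma]$, where $0<\sigma<1$. The best action is $1$, so no density ratio exists. Take the kernel $aa'$, and let $\tau=P[A^2]=\sigma^2/3$.

A candidate reward function $Q$ that is linear in $a$ has a residual $f(a)=\theta a$, and its evaluation error at the best action is $f(1)$. For $\zeta>0$, consider the signed weight $h(a)=a/(\tau+\zeta)$. With $Y=R-Q(A)$ we have
\[
f(1)=P[hY]+\frac{\zeta}{\tau+\zeta}\,\theta,
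\qquad\qquad
P_n[hY]=\frac{P_n[A^2]+\zeta}{\tau+\zeta}\;\widehat\theta ,
\]
where $\widehat\theta=P_n[AY]/(P_n[A^2]+\zeta)$ is the slope fitted by ridge regression. By the first equation, $h$ does the job of the missing density ratio, up to a bias. By the second, a bound on the fitted slope bounds the $h$-weighted average of $Y$. The general proof consists of these two equations with $\Sigma$ in place of $\tau$.

\section{Policy Learning under Singularity}\label{sec:learning}

\subsection{Off-policy Evaluation with a Regularized Weight}

Fix $\zeta>0$. The kernel ridge regression $\widehat\calT^\pi Q$ is the minimizer of $P_n[(Y_{\pi,Q}-f)^2]+\zeta\|f\|^2$ over $f\in\calH$. Setting the derivative to zero shows that $\widehat f=\widehat\calT^\pi Q$ satisfies the normal equation
\begin{equation}\label{eq:normal}
P_n[Y_{\pi,Q}\,g]=P_n[\widehat f g]+\zeta\langle\widehat f,g\rangle\qquad\text{for all }g\in\calH .
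\end{equation}

Now fix a bounded measurable weight $w$ on $\calS\times\calA$, which need not be a density ratio. Let $m\in\calH$ represent what this weight misses:
\begin{equation}\label{eq:m}
\langle m,g\rangle=\int g\,d\mu^*-P[wg]\qquad\text{for all }g\in\calH .
\end{equation}
Its norm is $\Delta_w:=\MMD(\mu^*,w\mu)$. Define the correcting weight $h=(\Sigma+\zeta I)^{-1}m$. It is nonrandom, it obeys $\|h\|\le\Delta_w/\zeta$, and
\begin{equation}\label{eq:h}
\langle m,g\rangle=P[hg]+\zeta\langle h,g\rangle\qquad\text{for all }g\in\calH .
\end{equation}

\begin{lemma}[Error formula]\label{lm:identity}
Under Assumptions~\ref{ass:mdp}--\ref{ass:kernel}, let $Q$ be bounded and measurable with $f=\calT^{\pi^*}Q\in\calH$. Write $Y=Y_{\pi^*,Q}$ and $\widehat f=\widehat\calT^{\pi^*}Q$. Then
\begin{equation}\label{eq:identity}
\calV(\pi^*)-J(\pi^*,Q)=P_n[wY]+\langle m,\widehat f\rangle+(P-P_n)[wY+hY-h\widehat f\,]+\zeta\langle h,f\rangle .
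\end{equation}
\end{lemma}

The two constraints of STEEL will bound the first two terms. The third term is a sampling error, and the fourth is the bias caused by regularizing $h$.

\subsection{Policy Optimization and Its Dual Problem}

Given a class $\calF$ of candidate $Q$-functions and a class $\calW$ of weights, set
\[
\ell_1(\pi,Q)=\sup_{w\in\calW}P_n[wY_{\pi,Q}],\qquad \ell_2(\pi,Q)=\|\widehat\calT^\pi Q\| .
\]
Let $\Omega(\pi)$ be the set of $Q\in\calF$ with $\ell_1(\pi,Q)\le\varepsilon_1$ and $\ell_2(\pi,Q)\le\varepsilon_2$. The pessimistic value of $\pi$ and its Lagrangian dual are
\begin{align*}
U(\pi)&=\inf_{Q\in\Omega(\pi)}J(\pi,Q),\\
D(\pi)&=\sup_{\rho_1,\rho_2\ge0}\ \inf_{Q\in\calF}\Big\{J(\pi,Q)+\sum_{j=1}^2\rho_j\big(\ell_j(\pi,Q)-\varepsilon_j\big)\Big\}.
\end{align*}
The two estimators of CQW are a maximizer $\widehat\pi$ of $U$ and a maximizer $\widehat\pi_{\rm dual}$ of $D$ over $\Pi$.

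\section{Theoretical Results}\label{sec:theory}

\subsection{Technical Assumptions}

The mixing coefficient $\beta(j)$ is the supremum over $t$ of the total variation distance between the joint law of $(Z_i)_{i\le t}$ and $(Z_i)_{i\ge t+j}$ and the product of their laws \citep{bradley2005}.

\begin{assumption}\label{ass:mixing}
Under the behavior policy, $\beta(j)\le\beta_0e^{-\beta_1j}$ for some $\beta_0\ge0$ and $\beta_1>0$.
\end{assumption}

Let $\calN(\epsilon,\cdot)$ be the size of a smallest sup-norm $\epsilon$-net with centers in the class.

\begin{assumption}\label{ass:classes}
The classes $\calF$ and $\calW$ are uniformly bounded, and $1\in\calW$. The class $\Pi=\prod_{i=1}^{d_A}\Pi_i$ consists of deterministic policies. Uniformly over $Q\in\calF$ and $s\in\calS$, we have $|Q(s,a)-Q(s,a')|\lesssim\|a-a'\|_{1}$. For $0<\epsilon\le1$,
\[
\calN(\epsilon,\calF)+\calN(\epsilon,\calW)\lesssim\epsilon^{-v(\calF)},\qquad \calN(\epsilon,\Pi_i)\lesssim\epsilon^{-v_i(\Pi)} .
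\]
\end{assumption}

Put $v=v(\calF)+\sum_iv_i(\Pi)$, which may grow with $n$. We take $v\ge1$, since raising a fixed positive exponent to $1$ affects only constants.

\begin{assumption}\label{ass:regularity}
We have $Q^\pi\in\calF$ for all $\pi\in\Pi$. There are constants $c\in[1/2,3/2]$ and $B$ such that every $Q\in\calF$ satisfies $\calT^{\pi^*}Q=\Sigma^{c-1/2}g_Q$ for some $g_Q\in\calH$ with $\|g_Q\|\le B$. Here $\Sigma^0=I$.
\end{assumption}

Appendix~\ref{app:details} checks that the hypotheses of CQW imply Assumptions~\ref{ass:mdp}--\ref{ass:regularity}.

\subsection{Regret Bounds}

Let $\delta=K\log(n)\sqrt{v/n}$, where $K$ is the constant of Lemma~\ref{lm:deviation}. We allow any nonrandom tuning parameters with
\begin{equation}\label{eq:thresholds}
\zeta>0,\qquad \varepsilon_1\ge\delta,\qquad \varepsilon_2\ge\delta/\zeta .
\end{equation}
To obtain rates, fix any $\bar\delta\ge\delta$ and take
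\begin{equation}\label{eq:tuning}
\zeta\asymp\bar\delta^{\frac{2}{2c+1}},\qquad \varepsilon_1\asymp\delta,\qquad \varepsilon_2\asymp\bar\delta^{\frac{2c-1}{2c+1}} .
\end{equation}
This choice satisfies \eqref{eq:thresholds} once the constants in $\varepsilon_1$ and $\varepsilon_2$ are large enough. The tuning of CQW is the case $\bar\delta=K\log(n)\sqrt{(v+v(\calG))/n}$, where $v(\calG)$ is the covering exponent of their auxiliary class $\calG$. One may also take $\bar\delta=\delta$. At the endpoint $c=1/2$, \eqref{eq:tuning} gives $\varepsilon_2\asymp1$.

\begin{theorem}[Feasibility]\label{thm:feasible}
Under Assumptions~\ref{ass:mdp}--\ref{ass:regularity} and \eqref{eq:thresholds}, with probability at least $1-1/n$ we have $Q^\pi\in\Omega(\pi)$ for all $\pi\in\Pi$.
\end{theorem}

Write the Lebesgue decomposition of $\mu^*$ as $\mu^*=(1-p)\,\omega\mu+p\lambda$. Here $p\in[0,1]$, $\omega$ is a probability density with respect to $\mu$, and $\lambda\perp\mu$ is a probability measure. A component of mass zero is ignored.

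\begin{theorem}[Regret of both estimators]\label{thm:regret}
Let Assumptions~\ref{ass:mdp}--\ref{ass:regularity} and \eqref{eq:thresholds} hold, and fix $w$ in the convex hull of $\calW$. With probability at least $1-1/n$, both $\widetilde\pi=\widehat\pi$ and $\widetilde\pi=\widehat\pi_{\rm dual}$ satisfy
\begin{equation}\label{eq:main}
\Reg(\widetilde\pi)\le\varepsilon_1+\delta+\Delta_w\Big\{\Big(1+\frac\delta\zeta\Big)\varepsilon_2+\frac\delta\zeta+B\zeta^{c-1/2}\Big\}.
\end{equation}
If \eqref{eq:tuning} also holds, then $\Reg(\widetilde\pi)\lesssim\varepsilon_1+\Delta_w\varepsilon_2$ on the same event. In particular, each of the following then holds with probability at least $1-1/n$.
\begin{enumerate}[(a)]
\item If $\omega\in\calW$, then $\Reg(\widetilde\pi)\lesssim\varepsilon_1+p\,\MMD(\mu,\lambda)\,\varepsilon_2$.
\item If $\mu^*\ll\mu$ and $\omega\in\calW$, then $\Reg(\widetilde\pi)\lesssim\varepsilon_1$.
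\item If $\mu^*\perp\mu$, then $\Reg(\widetilde\pi)\lesssim\varepsilon_1+\MMD(\mu,\lambda)\,\varepsilon_2$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\widehat\pi$, statements (a)--(c) are Theorem 2 of CQW, including its clause on $c=1/2$. For $\widehat\pi_{\rm dual}$, they are Theorem 3 of CQW without the convexity of $\calF$. Remark 3 of CQW asks how the duality gap behaves for non-convex classes. Our proof shows that the gap $U(\pi^*)-D(\pi^*)$ at the optimal policy is at most the right side of \eqref{eq:main}.
\end{remark}

\begin{remark}
The choice $w=1$ gives $\Reg(\widetilde\pi)\lesssim\varepsilon_1+\MMD(\mu^*,\mu)\,\varepsilon_2$, even when $\omega$ is unbounded or lies outside $\calW$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The regret bound for STEEL follows from the usual change-of-measure argument, once the missing density ratio is replaced by $w+h$. The weight $h$ appears only in the analysis. The algorithm need not know it, because the ridge constraint already tests the temporal difference error against it. Like the original results, ours concern exact solutions of the max-min problems and do not address the convergence of gradient methods for solving them.

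\appendix

\section{Relation to Existing Work}\label{app:related}

The algorithm, the regret theorem and the use of $\MMD$ for the singular part are due to CQW. We know of no other proof of their theorem. Table~\ref{tab:compare} compares their argument with ours.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{|p{0.15\textwidth}|p{0.44\textwidth}|p{0.30\textwidth}|}
\hline
Step & CQW & This paper\\
\hline
Singular part & Robust optimization over mean embeddings, then uniform RKHS-norm convergence of the regression through population ridge solutions and the class $\calG$ (their Lemmas 2, 3, 5) & The identity \eqref{eq:identity}\\
\hline
Sampling error & Separate scalar and vector empirical process bounds, each using Berbee's coupling, McDiarmid's inequality and an entropy integral (their Lemmas 4, 7, 8) & One net and a Hoeffding bound along subsampled data, proved in full\\
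\hline
Dual problem & Convexity, strong duality and complementary slackness & Multipliers read off from \eqref{eq:identity}\\
\hline
\end{tabular}
\end{table}

The tools we combine are not new. Telescoping the Bellman residual and using pessimism to reduce the regret to the evaluation error at $\pi^*$ are standard \citep{jiang2020,xie2021}, and CQW use both steps. \citet{zanette2022} analyze pessimism in terms of test functions. \citet{jiang2020} bound a max-min value from below by inserting the true density ratio, and \citet{chenjiang2022} study a Lagrangian form of pessimism under density-ratio realizability. Our treatment of the dual follows this idea in a setting where no ratio exists.

The weight $h$ is a population kernel ridge Riesz representer in the terminology of \citet{singh2021}. The link between ridge regression and balancing weights appears in \citet{hirshberg2019} and \citet{kallus2020}. \citet{hirshberg2019} assume overlap, and \citet{singh2021} assumes that the functional is continuous in mean square. Here $h$ need not converge as $\zeta\to0$, because the crude bound $\|h\|\le\Delta_w/\zeta$ already gives the rate of CQW. The bias estimate is the usual one for ridge regularization \citep{smale2007}. Comparing separated observations with independent ones is classical \citep{yu1994}. Lemma~\ref{lm:hoeffding} and the use of $\cosh$ to prove it come from \citet{pinelis1994}. Our contribution is the identity \eqref{eq:identity} for STEEL and the short route from it to both regret bounds.

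\section{Details on the Assumptions}\label{app:details}

This appendix only translates hypotheses and is not used in the proofs. In the notation of CQW, our $\mu$, $\mu^*$, $p$, $\lambda$ and $\omega$ are $\bar d_T^{\pi^b}$, $d_\gamma^{\pi^*}$, $\widetilde\lambda_2^{\pi^*}(\calS\times\calA)$, $\lambda_2^{\pi^*}$ and $\omega^{\pi^*}$. The value of $\zeta$ in \eqref{eq:tuning} is the one chosen in the proof of their Lemma 5.

Our Assumptions~\ref{ass:mdp}--\ref{ass:classes} are contained in their Assumptions 1--4, 5(a), 5(b) and 8, together with two of their standing conventions: $\pm1\in\calW$ (their Section 4.1), and all classes are uniformly bounded (their Section 5.1).

Their Assumption 6 makes $\calF$ closed under limits and under each Bellman operator $Q\mapsto Q+\calT^\pi Q$. Iterating this contraction gives $Q^\pi\in\calF$. The same assumption places $\calF$, and hence each residual, in the linear space
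\[
\calH_k^{2c}=\Big\{\sum_ja_j\phi_j:\ \sum_ja_j^2e_j^{-2c}<\infty\Big\}.
\]
Here $e_j>0$ and $\phi_j$ are the eigenvalues and orthonormal eigenfunctions of the integral operator $\mathcal L_k$ on $L^2(\mu)$. Each $\phi_j$ is defined at every point by $\phi_j(z)=e_j^{-1}\int k(z,\cdot)\phi_j\,d\mu$, which is the extrapolation described in their Remark 2. The functions $\sqrt{e_j}\,\phi_j$ are orthonormal eigenvectors of $\Sigma$ in $\calH$. So $f=\sum_ja_j\phi_j\in\calH_k^{2c}$ equals $\Sigma^{c-1/2}g$, where
\[
g=\sum_ja_je_j^{-c}\sqrt{e_j}\,\phi_j,\qquad \|g\|=\|\mathcal L_k^{-c}f\|_{L^2(\mu)} .
\]
Our Assumption~\ref{ass:regularity} therefore holds with $B=\sup_{\pi,Q}\|\mathcal L_k^{-c}\calT^\pi Q\|_{L^2(\mu)}$. This is the quantity that appears at the end of the proof of their Lemma 5 and that they absorb into $\lesssim$.

One point in their formulation needs care. They ask $\calF$ to be both uniformly bounded and closed under addition. Read literally, this forces $\calF=\{0\}$, and then our assumptions hold with $B=0$. We do not use closure under addition, so our theorems also cover the intended nontrivial classes.

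For such classes and $c>1/2$, the dependence on $B$ cannot be removed. In Section~\ref{sec:example}, take the constant policies, $\calW=\{\pm1\}$ and $\calF=\{a\mapsto\theta a:|\theta|\le1\}$. Then $B=2\tau^{1/2-c}$, and no other constant depends on $\sigma$. We have $\ell_1\le2\sigma$ and $\ell_2\le2\sigma^2/\zeta$. For any fixed $n$ and tuning, every $Q$ is thus feasible when $\sigma$ is small. STEEL then selects the action $0$ and has regret $1$.

\section{Proof of Regret}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
Work on the event of Lemma~\ref{lm:deviation}, for any choice of $u_0$. Fix $\pi\in\Pi$, and let $Y=Y_{\pi,Q^\pi}$ and $\widehat f=\widehat\calT^\pi Q^\pi$. By the Bellman equation, $P[Yg]=0$ for every bounded function $g$ of $Z$. Hence $\ell_1(\pi,Q^\pi)\le\delta\le\varepsilon_1$. Taking $g=\widehat f$ in \eqref{eq:normal} gives
\[
\zeta\|\widehat f\|^2\le P_n[Y\widehat f\,]\le\delta\|\widehat f\| .
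\]
So $\ell_2(\pi,Q^\pi)\le\delta/\zeta\le\varepsilon_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Work on the event of Lemma~\ref{lm:deviation} with $u_0=h/\|h\|$, or with $u_0=0$ if $h=0$. Take any $Q\in\calF$ and write $\ell_j=\ell_j(\pi^*,Q)$. The four terms of \eqref{eq:identity} satisfy
\begin{align*}
P_n[wY]&\le\ell_1,\\
\langle m,\widehat f\rangle&\le\Delta_w\ell_2,\\
(P-P_n)[wY+hY-h\widehat f\,]&\le\delta+\delta\|h\|(1+\ell_2)\le\delta+\Delta_w(\delta/\zeta)(1+\ell_2),\\
\zeta\langle h,f\rangle=\langle m,\zeta(\Sigma+\zeta I)^{-1}\Sigma^{c-1/2}g_Q\rangle&\le\Delta_wB\zeta^{c-1/2}.
\end{align*}
The first and third lines use that $w$ is a convex combination of members of $\calW$. The last line holds because $\zeta t^\alpha/(t+\zeta)\le\zeta^\alpha$ for $t\ge0$ and $\alpha\in[0,1]$. Adding the four lines, with $\rho_1=1$ and $\rho_2=\Delta_w(1+\delta/\zeta)$, gives
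\[
J(\pi^*,Q)+\rho_1(\ell_1-\varepsilon_1)+\rho_2(\ell_2-\varepsilon_2)\ge\calV(\pi^*)-E ,
\]
where $E$ is the right side of \eqref{eq:main}. The multipliers do not depend on $Q$, so $D(\pi^*)\ge\calV(\pi^*)-E$.

For every $\pi$ we have $D(\pi)\le U(\pi)$, since the penalty terms are nonpositive on $\Omega(\pi)$. We also have $U(\pi)\le\calV(\pi)$, since the preceding proof gives $Q^\pi\in\Omega(\pi)$ on this same event. Therefore
\[
\calV(\widehat\pi)\ge U(\widehat\pi)\ge U(\pi^*)\ge D(\pi^*),\qquad
\calV(\widehat\pi_{\rm dual})\ge D(\widehat\pi_{\rm dual})\ge D(\pi^*),
\]
and \eqref{eq:main} follows.

Now assume \eqref{eq:tuning}. If $\delta>1$, the regret is at most $2R_{\max}\le2R_{\max}\varepsilon_1$. If $\delta\le1$, then $\zeta\gtrsim\delta^{2/(2c+1)}\ge\delta$, so $1+\delta/\zeta\lesssim1$. Moreover $\delta\le\varepsilon_1$, $\delta/\zeta\le\varepsilon_2$ and $\zeta^{c-1/2}\asymp\varepsilon_2$. Hence $E\lesssim\varepsilon_1+\Delta_w\varepsilon_2$.

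For (a), take $w=(1-p)\omega+p\cdot1$. Then $\mu^*-w\mu=p(\lambda-\mu)$, so $\Delta_w=p\,\MMD(\mu,\lambda)$. Statement (b) is the case $p=0$. For (c), take $w=1$ and note that $\mu^*=\lambda$.
\end{proof}

\section{Supporting Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:identity}]
The following sum telescopes:
\[
\int f\,d\mu^*=(1-\gamma)\sum_{t\ge0}\gamma^t\,\EE^{\pi^*}\big[R_t+\gamma Q(Z_{t+1})-Q(Z_t)\big]=\calV(\pi^*)-J(\pi^*,Q).
\]
Apply \eqref{eq:m} and \eqref{eq:h} with $g=f$. Since $f(Z)=\EE[Y\mid Z]$, we get
\[
\int f\,d\mu^*=P[wY+hY]+\zeta\langle h,f\rangle .
\]
Next apply \eqref{eq:normal} with $g=h$, and then \eqref{eq:h} with $g=\widehat f$:
\[
P_n[hY]=P_n[h\widehat f\,]+\zeta\langle h,\widehat f\rangle=\langle m,\widehat f\rangle-(P-P_n)[h\widehat f\,].
\]
Write $P=P_n+(P-P_n)$ in the second display and substitute the third.
\end{proof}

\begin{lemma}\label{lm:hoeffding}
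Let $\xi_1,\dots,\xi_r$ be independent, centered random vectors in a real Hilbert space, with $\|\xi_i\|\le b$. Then $\Pr(\|\sum_i\xi_i\|>t)\le2\exp\{-t^2/(2rb^2)\}$ for all $t>0$.
\end{lemma}

\begin{proof}
The function $y\mapsto\cosh\sqrt y$ is increasing and convex on $[0,\infty)$, because its power series has nonnegative coefficients. For a fixed vector $x$,
\[
\|x+\xi_i\|^2\le\|x\|^2+b^2+2\langle x,\xi_i\rangle .
\]
The right side lies between $(\|x\|-b)^2$ and $(\|x\|+b)^2$, and its mean is their midpoint. Bounding the convex function by its chord gives, for $\theta>0$,
\[
\EE\cosh(\theta\|x+\xi_i\|)\le\frac{\cosh(\theta\|x\|-\theta b)+\cosh(\theta\|x\|+\theta b)}2=\cosh(\theta\|x\|)\cosh(\theta b).
\]
By induction, $\EE\cosh(\theta\|\sum_i\xi_i\|)\le\cosh^r(\theta b)\le e^{r\theta^2b^2/2}$. Markov's inequality with $\theta=t/(rb^2)$ gives the claim.
\end{proof}

\begin{lemma}\label{lm:deviation}
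Under Assumptions~\ref{ass:mdp}--\ref{ass:classes}, there is a constant $K$ such that $\delta=K\log(n)\sqrt{v/n}$ has the following property. For each nonrandom $u_0\in\calH$ with $\|u_0\|\le1$, with probability at least $1-1/n$,
\[
|(P_n-P)[uw]|\le\delta\qquad\text{and}\qquad|(P_n-P)[ug]|\le\delta\|g\|
\]
simultaneously for all $u\in\{Y_{\pi,Q}:\pi\in\Pi,\,Q\in\calF\}\cup\{u_0\}$, $w\in\calW$ and $g\in\calH$.
\end{lemma}

\begin{proof}
Consider the maps $G(X)=u(X)\,\big(w(Z),k(Z,\cdot)\big)$, with values in $\mathbb R\oplus\calH$. By the reproducing property, it suffices to show that $\|(P_n-P)G\|\le\delta$ for all of them. They satisfy $\|G-PG\|\le b$ for a constant $b$. Assumption~\ref{ass:classes} gives
\[
\|Y_{\pi,Q}-Y_{\pi',Q'}\|_\infty\lesssim\|Q-Q'\|_\infty+\sum_i\|\pi_i-\pi_i'\|_\infty .
\]
So $1/n$-nets of $\calF$, $\calW$ and the $\Pi_i$, together with $u_0$, yield $M\lesssim n^{2v}$ such maps that approximate every $G$ uniformly within $O(1/n)$. Put $\Lambda=\log(4Mn^2)\lesssim v\log n$.

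Choose an integer $q\ge2$ with $\beta(q-1)\le1/(2n^2)$ and $q\lesssim\log n$. Number the $n$ transitions in time order, one trajectory after another, and group them by their number modulo $q$. Let $X^{(1)},\dots,X^{(r)}$ be one group. If $X^{(j)}$ occurs at time $t$ of its trajectory, it is a function of $(Z_t,Z_{t+1})$. Its predecessors in the group are functions of $(Z_i)_{i\le t-q+1}$ and of other, independent trajectories. Hence the law of $(X^{(1)},\dots,X^{(j)})$ is within $\beta(q-1)$ of $\mathrm{Law}(X^{(1)},\dots,X^{(j-1)})\otimes P$ in total variation. By the triangle inequality, the law of the whole group is within $r\beta(q-1)$ of $P^{\otimes r}$.

Lemma~\ref{lm:hoeffding} and a union bound under $P^{\otimes r}$ therefore give
\[
\Pr\Big(\max_{G\text{ in the net}}\Big\|\sum_{j=1}^r\big(G(X^{(j)})-PG\big)\Big\|>b\sqrt{2r\Lambda}\Big)\le2Me^{-\Lambda}+r\beta(q-1)\le\frac r{n^2}.
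\]
The sizes of the nonempty groups sum to $n$, so these probabilities sum to at most $1/n$. The square roots of the sizes sum to at most $\sqrt{qn}$, by the Cauchy--Schwarz inequality. Thus, with probability at least $1-1/n$, every $G$ satisfies
\[
\|(P_n-P)G\|\le b\sqrt{2q\Lambda/n}+O(1/n)\lesssim\log(n)\sqrt{v/n}.\qedhere
\]
\end{proof}

\end{document}
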